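# Local Effects of Continuous Instruments in Small Strata: Identification and Minimax Rates without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous instruments such as physician preference are often valid only within hospitals or other strata. Positivity then fails because each stratum has its own range of instrument values. Existing positivity-free methods for such instruments rely on nuisance functions that must be learned in every stratum. We determine what can be learned from $K$ strata of $m$ units each when the instrument distributions are arbitrary. First, we characterize the local effects that are identified for fixed $m$. No exponentially tilted effect is among them. With uniformly ranked thresholds, the best identified subpopulation omits about $8/m^2$ of the compliers, and we find the exact constant. Next, we derive minimax rates, sharp up to constants for all $K$ and $m$, for the effect among all compliers, for quantile contrasts, and for a positivity-free local instrumental variable curve. The optimal estimators sort units by the instrument and fit no nuisance function. Finally, a tilted effect ceases to be estimable when its tilt exceeds $\log\{m\min(m,\log K)\}$ by a constant, although the infinite tilt remains estimable.

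## 1 Introduction

Instrumental variables (IVs) allow treatment effects to be estimated despite unmeasured confounding. Under monotonicity, a binary instrument identifies the local average treatment effect (LATE) among compliers (Imbens and Angrist 1994). A continuous instrument offers more. It identifies the local IV (LIV) curve (Heckman and Vytlacil 1999; Kennedy et al. 2019) and the effect among all units whom the instrument can move (Zeng et al. 2025). The nonparametric estimators of Kennedy et al. and Zeng et al. assume positivity: every unit must be able to receive every instrument value of interest.

Rakshit et al. (2024) observed that positivity is rarely credible. In their application the instrument is a surgeon's tendency to operate, and a patient can only meet the surgeons of her own hospital. They proposed a LATE based on tilting the conditional instrument density by $e^{\delta z}$, and left open its minimax behavior under extreme shifts. For the numerator of this estimand, Schindl et al. (2024) obtain the rate $\sqrt{\delta/n}$. Their upper bound retains positivity near the edge of the support and requires accurate nuisance estimates.

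However, the feature that destroys positivity also makes nuisance estimation hard. Suppose there are $K$ unrelated hospitals with $m$ patients each. Nuisance errors are then of order $m^{-1/2}$, and the usual product-rate condition requires $K=o(m)$. The data do not even reveal which instrument values each hospital can supply. Whose treatment effect can then be learned, and how accurately?

We answer this question with no restriction linking the strata and no condition on the instrument densities. Theorem 1 characterizes the identified local effects, and Theorem 2 finds the largest subpopulation that has one. Theorems 3 and 4, our main results, give minimax rates for the effect among all compliers, for quantile contrasts and for the LIV curve. They show exactly when unknown instrument distributions are costless. They also show that the most extreme contrast is easier to estimate than a moderate one. Theorem 5 locates the tilt at which the tilted LATE breaks down.

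Several earlier works are close to ours. Kolesár (2013) studies particular weighted LATEs with many covariates, and Poirier and Słoczyński (2024) measure the subpopulation that a given weighted estimand represents. We optimize that measure over all identified estimands. For an unconfounded binary treatment, Lee and Weidner (2026) bound average effects without overlap using polynomials in the propensity score, and Zeng et al. (2024) and Tan and Syrgkanis (2026) obtain minimax rates with many cells under overlap. Our methods draw on the duality between polynomial approximation and moment matching (Wu and Yang 2019) and on its complex-analytic form (Polyanskiy et al. 2017). The scale $m\min(m,\log K)$ appears for binomial mixtures in Vinayak et al. (2019). The link between polynomials and fixed sample size goes back to Halmos (1946).

## 2 Preliminaries

### 2.1 Notation

There are $K\ge1$ strata of $m\ge2$ units, and $n=Km$. For each unit we observe its stratum, an instrument $Z\in\mathbb R$, a treatment $A\in\{0,1\}$ and an outcome $Y$. The unit has potential outcomes $Y^0,Y^1\in[0,1]$ and a latent threshold $T\in[-\infty,\infty]$.

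A stratum is described by the law $P$ of $(Z,T,Y^0,Y^1)$. We write $\Pi$ for its instrument distribution and the corresponding distribution function. A *population* is a probability distribution over stratum laws, and $\mathbb P$ and $\mathbb E$ average over strata as well as units. In Sections 4.2, 4.3 and 5.1, the population is uniform on the $K$ observed strata, whose laws $P_1,\dots,P_K$ are fixed and unknown.

Within a stratum, sort the units so that $Z_{(1)}\le\dots\le Z_{(m)}$, breaking ties at random. For a variable $V=v(A,Y)\in[0,1]$, let $V_{[j]}$ be its value for the $j$th sorted unit, and let $V^a=v(a,Y^a)$. Define
$$B_{j,m}(u)=\binom mj u^j(1-u)^{m-j},\qquad \Delta_N(r)=\sqrt{\frac{r(1-r)}N}+\frac1N .$$
Constants implied by $\lesssim$ and $\asymp$ never depend on $K$, $m$ or $\delta$.

### 2.2 Assumptions

**Assumption 1 (Sampling).** Given the stratum laws, units are independent and each follows the law of its stratum.

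**Assumption 2 (Threshold and exclusion).** $A^z=1(z\ge T)$, $A=A^Z$ and $Y=Y^A$.

**Assumption 3 (Unconfoundedness).** Within each stratum, $Z$ is independent of $(T,Y^0,Y^1)$.

These assumptions hold throughout. Assumption 2 is the threshold form of monotonicity (Vytlacil 2002). Instrument distributions may have gaps or atoms, and different strata may have disjoint supports.

## 3 Formulation of Causal Effects

### 3.1 Intervention distributions

For a bounded measurable weight $w\ge0$ that is not identically zero, define
$$\psi_w=\frac{\mathbb E\{w(T,\Pi)(Y^1-Y^0)\}}{\mathbb E\{w(T,\Pi)\}} .$$
This class contains the estimands of Rakshit et al. They replace a continuous $Z$ by $Z_Q=Q^{-1}\{\Pi(Z)\}$, where $Q$ stochastically dominates $\Pi$. Compliers satisfy $Z<T\le Z_Q$, so the weight is $\Pi(t)-Q(t)$. Their tilted LATE $\psi(\delta)$ uses $dQ_\delta\propto e^{\delta z}d\Pi$ and has weight $|\Pi(t)-Q_\delta(t)|$.

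### 3.2 Proposed estimands

Define the *threshold rank* $U=\Pi(T-)$. This is the probability that the unit's own stratum supplies an instrument value too low to induce treatment. Always-takers have $U=0$, never-takers have $U=1$, and compliers have $0<U<1$. We study
$$\tau_r=\mathbb E(Y^1-Y^0\mid r<U<1-r),\qquad \gamma(r)=\mathbb E(Y^1-Y^0\mid U=r).$$

The parameter $\tau_r$ is the LATE for moving the instrument from the $r$th to the $(1-r)$th quantile within each stratum. Thus $\tau_{1/4}$ is the interquartile LATE, and $\tau_0$ is the effect among *all* compliers. The latter is the positivity-free version of the maximal complier effect of Zeng et al. (2025). The function $\gamma$ is the LIV curve on the rank scale.

## 4 Main Results

### 4.1 Identification

With infinitely many strata of size $m$, we learn the joint law of the $m$ observations in a random stratum. We call this the *observed law*. An effect is *identified* if it takes the same value in any two populations that have the same observed law and in which it is defined. This is more demanding than the notion in Rakshit et al., which treats the distribution within each stratum as known.

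Our starting point is an identity for the sorted data. All proofs are in the Appendix.

**Proposition 1.** *For $1\le j\le m-1$,*
$$\mathbb E(V_{[j+1]}-V_{[j]})=\mathbb E\{(V^1-V^0)B_{j,m}(U)\}.$$

Each adjacent pair of units therefore acts as a binary instrument. Such comparisons turn out to be the only source of identified local effects.

**Theorem 1.** *The effect $\psi_w$ is identified if and only if there are bounded measurable functions $c_1,\dots,c_{m-1}$ of $(Z_{(1)},\dots,Z_{(m)})$ such that, for all $t$ and $\Pi$,*
$$w(t,\Pi)=\mathbb E_\Pi\sum_{j=1}^{m-1}c_j\,1(Z_{(j)}<t\le Z_{(j+1)}). \tag{1}$$
*In that case*
$$\psi_w=\frac{\mathbb E\sum_jc_j(Y_{[j+1]}-Y_{[j]})}{\mathbb E\sum_jc_j(A_{[j+1]}-A_{[j]})}. \tag{2}$$

**Corollary 1.** *A weight $W(U)$ gives an identified effect if and only if $W$ is a polynomial of degree at most $m$ with $W(0)=W(1)=0$. The tilted LATE is not identified for any $\delta\neq0$ or any $m$. Both statements hold even if instruments are known to be continuous and supported in $[0,1]$.*

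For such a polynomial, the $c_j$ are constants given by $W=\sum_jc_jB_{j,m}$. With randomly sampled strata, the empirical version of (2) is a ratio of means of bounded iid variables, so it is $\sqrt K$-consistent and asymptotically normal. It estimates the LATE of the intervention $Q=\Pi-\varepsilon W(\Pi)$ for small $\varepsilon>0$.

Next, we ask how many compliers an identified effect can represent. A *subpopulation rule* includes each unit with a probability that may depend on its $(Z,T)$ and on its stratum's law of $(Z,T)$. Let $J=\lfloor m/2\rfloor$, let $\mathcal L_{J+1}$ be the Legendre polynomial of degree $J+1$, and put
$$W^*(u)=1-\left\{\frac{\mathcal L_{J+1}'(2u-1)}{\mathcal L_{J+1}'(1)}\right\}^2,\qquad \varepsilon_m=\frac2{(J+1)(J+2)} .$$

**Theorem 2.** *The rule that includes a unit with probability $W^*(U)$ has an identified average effect. It includes a fraction $1-\varepsilon_m$ of the compliers whenever their ranks are uniform. Conversely, there is a population with $U$ uniform on $(0,1)$ in which no rule with an identified effect includes a larger fraction.*

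With uniform ranks, a fraction $2/(m+1)$ of compliers have thresholds outside the range of instrument values recorded in their stratum. For large $m$, Theorem 2 reaches almost all of them. At $m=20$, that fraction is $9.5\%$, while $W^*$ omits only $1.5\%$. By comparison, the fixed-effects IV estimand with a uniform instrument has weight proportional to $U(1-U)$. It omits at least a third of the compliers for every $m$.

### 4.2 Estimation

The targets $\tau_r$ and $\gamma(r)$ are not identified for fixed $m$, so we approximate them by identified quantities. Define
$$\theta^V(r)=\mathbb E\{V^0+(V^1-V^0)1(U<r\text{ or }U=0)\}.$$

**Assumption 4 (Margin at $r$).** $\mathbb P(0<U<1,\ |U-r|\le x)\le(Lx)^s$ for all $x>0$.

This holds with $s=1$ if the pooled ranks of compliers have a bounded density. At $r\in\{0,1\}$, values $s<1$ accommodate instrument densities that vanish at the edges of their supports. The assumption does not restrict the shares of always-takers and never-takers, and it does not require supports to overlap. Under it,
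$$\tau_r=\frac{\theta^Y(1-r)-\theta^Y(r)}{\theta^A(1-r)-\theta^A(r)}. \tag{3}$$

We estimate $\theta^V(r)$ with a Jackson kernel (DeVore and Lorentz 1993). Take integers $q\ge2$ and $D\ge1$ with $q(D-1)\le m/2$. Write $u=\sin^2(\phi/2)$ and $r=\sin^2(\phi_r/2)$, with both angles in $[0,\pi]$. Let $g=g_{r,D}$ be the probability density on $[0,1]$ given by
$$g(u)\propto\Phi(\phi-\phi_r)^{2q}+\Phi(\phi+\phi_r)^{2q},\qquad \Phi(x)=\frac{\sin(Dx/2)}{D\sin(x/2)} .$$
This expression is an even trigonometric polynomial in $\phi$, so $g$ is a polynomial in $u$ of degree at most $q(D-1)$. Expand $g=\sum_{j=1}^m\omega_jB_{j-1,m-1}$ and set
$$\widehat\theta^V(r)=\frac1n\sum_{k=1}^K\sum_{j=1}^m\omega_jV_{k,[j]} .$$
The weights $\omega_j$ do not depend on the data, and some may be negative.

**Proposition 2.** *Let $b=\Delta_{D^2}(r)$, $\rho(u)=1+|u-r|/b$ and $G(u)=\int_u^1g$.*

*(a) We have $\mathbb E\widehat\theta^V(r)=\mathbb E\{V^0+(V^1-V^0)G(U)\}=\int_0^1\theta^Vg$, and*
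$$|\mathbb E\widehat\theta^V(r)-\theta^V(r)|\lesssim\mathbb E\{\rho(U)^{1-q}1(0<U<1)\}.$$
*The right side is $\lesssim b^s$ if Assumption 4 holds at $r$ and $q>s+1$.*

*(b) If $r\in\{0,1\}$, or if Assumption 4 holds at $r$ with $s\ge1$, then for a constant $C=C(q)$,*
$$\operatorname{var}\widehat\theta^V(r)\lesssim e^{CD^2/m}/(nb).$$

Thus not knowing the instrument distributions costs a variance factor $e^{CD^2/m}$ and restricts the degree to $D\lesssim m$.

### 4.3 Minimax Theory

Both costs are unavoidable. Define
$$\Lambda=n\Delta_m(r)^{2s+1},\qquad \ell=\min\{m,\log(e+\Lambda)\},\qquad h_s(r)=n^{-1/(2s+1)}+\Delta_{m\ell}(r).$$
Fix $L\ge4$ and $0<c_0\le1/8$. Let $\mathcal P_s(r)$ be the set of $(P_1,\dots,P_K)$ that satisfy Assumption 4 at $r$ and $1-r$ and have $\mathbb P(r<U<1-r)\ge c_0$.

**Theorem 3.** *Let $r=0$ and $s>0$, or let $0\le r\le1/4$ and $s\ge1$. For all $K\ge1$ and $m\ge2$,*
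$$\inf_{\widehat\tau}\sup_{\mathcal P_s(r)}\mathbb E|\widehat\tau-\tau_r|\asymp h_s(r)^s,$$
*with constants depending only on $(s,L,c_0)$. In particular, the minimax risk for the effect among all compliers is of order*
$$n^{-s/(2s+1)}+\Big[m\min\big\{m,\log(e+K/m^{2s})\big\}\Big]^{-s}.$$
*The rate is attained by substituting $\widehat\theta$ into (3) and truncating the denominator below at $c_0$. The lower bound holds with binary outcomes and bounded instrument densities.*

The term $n^{-s/(2s+1)}$ is the minimax rate when the instrument distributions are known. Local averaging in the known ranks attains it, and our lower bound for it uses one known distribution shared by all strata. Hence unknown, non-overlapping instrument distributions cost nothing in rate if and only if $\Lambda=O(1)$. For $s=1$ the results are as follows.

| Target | Minimax risk | Order of $\ell$ | No cost if and only if |
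|---|---|---|---|
| All compliers | $n^{-1/3}+(m\ell)^{-1}$ | $\min\{m,\log(e+K/m^2)\}$ | $K\lesssim m^2$ |
| Interquartile | $n^{-1/3}+(m\ell)^{-1/2}$ | $\min\{m,\log(e+K/\sqrt m)\}$ | $K\lesssim\sqrt m$ |

As $K\to\infty$, the two risks are of order $m^{-2}$ and $m^{-1}$. The extreme contrast is easier because the population rank of a stratum's largest observation varies by about $1/m$, while that of a central observation varies by about $1/\sqrt m$.

The same resolution governs the LIV curve. Let $\mathcal H_\beta(r)$ be the class in which $U$ has a density $f$ on $(0,1)$, $f(r)\ge c_0$, and $f$ and $\gamma$ have Hölder norm of order $\beta$ at most $L$. Atoms of $U$ at $0$ and $1$ are allowed.

**Theorem 4.** *Fix $r\in(0,1)$ and $\beta>0$. For all $K\ge1$ and $m\ge2$,*
$$\inf_{\widehat\gamma}\sup_{\mathcal H_\beta(r)}\mathbb E|\widehat\gamma-\gamma(r)|\asymp h_{\beta+1}(r)^\beta\asymp n^{-\beta/(2\beta+3)}+\Big[m\min\big\{m,\log(e+K/m^{\beta+1/2})\big\}\Big]^{-\beta/2}.$$

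Finally, we return to the tilted LATE. For $\delta>0$, let $\mathcal T(\delta)$ be the class with continuous instruments in $[0,1]$ and tilted complier share $\mathbb E\{\Pi(T)-Q_\delta(T)\}\ge c_0$. Put $N_0=m\min\{m,\log(eK)\}$.

**Theorem 5.** *The minimax absolute-error risk for $\psi(\delta)$ over $\mathcal T(\delta)$ is $\lesssim e^\delta/N_0+K^{-1/5}$. Conversely, there is a constant $C$ such that this risk is at least $1/C$ whenever $K\ge C$ and $e^\delta\ge CN_0$. The lower bound holds even if every unit has $U\in[1/4,1/2]$.*

The breakdown therefore occurs at $\delta=\log N_0+O(1)$. Yet the limit of the tilted LATE is
$$\psi(\infty)=\frac{\theta^Y(1)-\mathbb EY}{\theta^A(1)-\mathbb EA}.$$
When $U\in[1/4,1/2]$, our estimator attains the rate $h_s(0)^s$ for this limit, for any chosen $s$. A large finite tilt can be dominated by instrument values too rare to be seen. Under the margin condition, those values barely affect the infinite tilt.

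## 5 Extensions

### 5.1 Inference without a Margin Condition

Assumption 4 is not needed for valid inference on the average treatment effect. Tune $\widehat\theta$ as in the proof of Theorem 3 with $r=0$ and any $s>0$, and let
$$\widehat\tau_-=\widehat\theta^{AY}(1)+\widehat\theta^{(1-A)(1-Y)}(0)-1,\qquad \widehat\tau_+=1-\widehat\theta^{A(1-Y)}(1)-\widehat\theta^{(1-A)Y}(0).$$

**Proposition 3.** *There is $C=C(s)$ such that, with $x=C\alpha^{-1/2}h_s(0)^s$, the interval $[\widehat\tau_--x,\widehat\tau_++x]$ covers $\mathbb E(Y^1-Y^0)$ with probability at least $1-\alpha$ under Assumptions 1–3 alone. If Assumption 4 holds at $0$ and $1$, its expected length is at most $\mathbb P(U\in\{0,1\})+O(x)$.*

The leading term is the width of the bounds of Heckman and Vytlacil (1999), which presume that the distribution of the data in each stratum is known.

### 5.2 Continuous Covariates

With continuous covariates $X$, strata can be formed by matching. The resulting bias is of second order. Fix $m$, a polynomial $W=\sum_{j=1}^{m-1}c_jB_{j,m}$, and the statistic $S=\sum_jc_j(V_{[j+1]}-V_{[j]})$.

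**Proposition 4.** *Suppose the $m$ units of a matched set are independent, with different laws $P^{(i)}$ that satisfy Assumptions 2 and 3. If their laws of $(Z,A,Y)$ are within $L^1$ distance $\varepsilon$ of one another, then*
$$\Big|\mathbb ES-\frac1m\sum_i\mathbb E_{P^{(i)}}\{(V^1-V^0)W(U)\}\Big|\le m(m-1)\|S\|_\infty\,\varepsilon^2 .$$

For example, take iid data with $X\in[0,1]^d$, and suppose the law of $(Z,A,Y)$ given $X=x$ is Hölder in total variation with exponent $\beta\le1$. Match consecutive units along a space-filling curve that is Hölder of order $1/d$. The diameters of the matched sets then satisfy $\sum\operatorname{diam}^d\lesssim1$. The empirical version of (2) therefore has error $O_{\mathbb P}(n^{-1/2}+n^{-2\beta/d})$, with no positivity assumption.

## 6 Discussion

Without positivity, a continuous instrument can still recover the effect among all compliers and the LIV curve on the rank scale. Accuracy is governed by the number and size of the strata, and Theorems 3 and 4 give this dependence up to constants. When strata are small, polynomial functions of the instrument's rank define identified effects, whereas exponential tilts do not.

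Our minimax results concern exact strata of equal size, and the tuning uses the exponent $s$ or $\beta$. We have not studied finite-sample performance numerically. Adaptation to unknown exponents and sharp rates for unequal strata remain open.

## Appendix A: Proofs of Main Results

### A.1 Identification

**Proof of Proposition 1.** Fix a stratum. Given the instrument values, the triples $(T,Y^0,Y^1)$ of the sorted units are iid from the stratum law. Let $M(t)=\#\{i:Z_i<t\}$, so that $t\le Z_{(j)}$ exactly when $M(t)<j$. Then
$$\mathbb E_P(V_{[j]}\mid Z_1,\dots,Z_m)=\mathbb E_PV^0+\int(v^1-v^0)\,1\{M(t)<j\}\,dP(t,y^0,y^1), \tag{4}$$
where $v^a=v(a,y^a)$. Take differences in $j$ and use $M(t)\sim\operatorname{Bin}\{m,\Pi(t-)\}$. ∎

**Proof of Theorem 1.** If (1) holds, then (4) gives (2).

Conversely, suppose $\psi_w$ is identified. Call a stratum *simple* if $T$ is constant, $Y^0=0$ and $Y^1=1$. We first show:

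(∗) Two populations of simple strata with the same observed law have the same value of $\mathbb Ew$.

Choose a reference stratum with zero treatment effect and mean weight $w_*>0$, and mix it in equal proportion with each population. The two mixtures have the same observed law. Their effects are $\mathbb Ew/(\mathbb Ew+w_*)$, which proves (∗).

We need two further facts.

(i) If $t<t'$ and $\Pi([t,t'))=0$, then $w(t,\Pi)=w(t',\Pi)$. This follows from (∗).

(ii) If $\Pi(t-)\in\{0,1\}$, then $w(t,\Pi)=0$. Otherwise, in a stratum with $T\equiv t$, changing the potential outcome that is never observed would change $\psi_w$ but not the data.

For $z\in\mathbb R^m$ and nonempty $I\subseteq\{1,\dots,m\}$, let $\Pi_{z,I}$ be the empirical law of $(z_i)_{i\in I}$, and let $a_I=(-1)^{m-|I|}|I|^m/m!$. By inclusion–exclusion, $\sum_Ia_I\Pi_{z,I}^{\otimes m}$ is the law of a uniformly random permutation of $z$. For $\mathbf Z\sim\Pi^{\otimes m}$ it follows that
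$$\Pi^{\otimes m}=\sum_Ia_I\,\mathbb E\,\Pi_{\mathbf Z,I}^{\otimes m}.$$

Move the negative terms to the left and normalize. This gives two populations of simple strata with $T\equiv t$ and the same observed law. By (∗),
$$w(t,\Pi)=\mathbb E\,H(t,\mathbf Z),\qquad H(t,z)=\sum_Ia_I\,w(t,\Pi_{z,I}).$$
The function $H$ is bounded and symmetric in $z$. By (ii) it vanishes for $t\le z_{(1)}$ and for $t>z_{(m)}$. By (i) it is constant in $t$ on each interval $(z_{(j)},z_{(j+1)}]$. So (1) holds with $c_j=H(z_{(j+1)},z)$. ∎

**Proof of Corollary 1.** Sufficiency follows from Proposition 1. For necessity, let
$$\Pi_p=p\operatorname{Unif}[0,1/2]+(1-p)\operatorname{Unif}[1/2,1].$$
The simple stratum with this instrument law and $T\equiv1/2$ has $U=p$. Its observed law is a polynomial of degree at most $m$ in $p$.

A divided difference at any $m+2$ distinct values of $p$ annihilates such polynomials. Its normalized positive and negative parts are therefore populations with the same observed law. By (∗), all these divided differences of $p\mapsto w(1/2,\Pi_p)$ vanish. This map is thus a polynomial of degree at most $m$, and by (ii) it vanishes at $0$ and $1$. Unless the map is zero, the reference stratum can be taken from the same family, so only continuous instruments are used.

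For a rank weight the map is $W$. For the tilt it is $\pm[p-p/\{p+(1-p)e^{\delta/2}\}]$, which is not a polynomial. ∎

**Proof of Theorem 2.** We use the Gauss–Lobatto rule (Davis and Rabinowitz 1984). On $[0,1]$, its nodes are $0$, $1$ and the $J$ zeros of $\mathcal L'_{J+1}(2u-1)$. Its weights are positive, each endpoint has weight $\varepsilon_m/2$, and it is exact up to degree $2J+1\ge m$.

Since $|\mathcal L'_{J+1}|\le\mathcal L'_{J+1}(1)$ on $[-1,1]$, we have $0\le W^*\le1$. Also, $W^*$ has degree $2J\le m$ and vanishes at both endpoints, so its effect is identified. The quadrature gives $\int(1-W^*)=\varepsilon_m$.

For the converse, take strata with $T\equiv1/2$ and instrument law $\Pi_p$, where $p$ is uniform. Given a rule with an identified effect, let $W(p)$ be its inclusion probability averaged over $Z$. The proof of Corollary 1 shows that $W$ is a polynomial of degree at most $m$ with $W(0)=W(1)=0$. Since $W\le1$, the quadrature gives $\int(1-W)\ge\varepsilon_m$. ∎

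### A.2 Upper Bounds

We use the following elementary fact twice.

(†) For $0<x\le1$, the image of $[\phi_r-x,\phi_r+x]\cap[0,\pi]$ under $\phi\mapsto\sin^2(\phi/2)$ has length $\gtrsim\Delta_{x^{-2}}(r)$.

By symmetry, assume $\phi_r\le\pi/2$. The image of $[\phi_r,\phi_r+x]$ has length $\sin(\phi_r+x/2)\sin(x/2)\gtrsim x(\phi_r+x)$. Since $\phi_r\ge\sin\phi_r=2\sqrt{r(1-r)}$, the claim follows.

**Lemma 1.** *Let $\Gamma(u)=\sum_j\omega_j^2B_{j-1,m-1}(u)$. With $b$ and $\rho$ as in Proposition 2, and constants depending only on $q$,*
$$g(u)\lesssim b^{-1}\rho(u)^{-q},\qquad \Gamma(u)\lesssim e^{CD^2/m}\,b^{-2}\rho(u)^{-2q}.$$

*Proof.* We first bound $g$ at complex arguments. Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$. The function $\Phi$ is an average of exponentials with frequencies at most $D/2$ in absolute value. Also $|\sin(z/2)|\ge\|\operatorname{Re}z\|/\pi$. Hence
$$|\Phi(z)|\lesssim e^{D|\operatorname{Im}z|/2}(1+D\|\operatorname{Re}z\|)^{-1}.$$
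For real $x$ and complex $y$ we have $1+D\|x\|\le(1+D\|x+\operatorname{Re}y\|)e^{D|y|}$. Therefore $|\Phi(x+y)|\lesssim e^{3D|y|/2}(1+D\|x\|)^{-1}$.

Next, $\|\phi\pm\phi_r\|\ge|\phi-\phi_r|$. Taylor's theorem gives
$$|u-r|\le\sqrt{r(1-r)}\,|\phi-\phi_r|+|\phi-\phi_r|^2/4,$$
so $\rho(u)\le(1+D|\phi-\phi_r|)^2$. Since $\Phi(x)\ge2/\pi$ for $|x|\le1/D$, fact (†) shows that the normalizing integral of $g$ is $\gtrsim b$. Combining these bounds,
$$\big|g\{\sin^2((\phi+y)/2)\}\big|\lesssim e^{3qD|y|}\,b^{-1}\rho(u)^{-q},\qquad y\in\mathbb C. \tag{5}$$
Taking $y=0$ proves the first claim.

For the second claim, it suffices by continuity to take $0<u<1$. Put $v=u(1-u)$ and write $g(u+x)=\sum_ia_ix^i$. For binary $\xi_1,\dots,\xi_{m-1}$,
$$\omega_{1+\xi_1+\dots+\xi_{m-1}}=\sum_ia_i\binom{m-1}i^{-1}\sum_{|I|=i}\prod_{l\in I}(\xi_l-u).$$
Indeed, both sides are symmetric and have mean $g(u')$ under iid Bernoulli$(u')$ sampling, for every $u'$. Under Bernoulli$(u)$ sampling the products are orthogonal. As $\deg g\le m/2$, we obtain
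$$\Gamma(u)=\sum_i\frac{a_i^2v^i}{\binom{m-1}i}\le\sum_ia_i^2\,i!\,(2v/m)^i=\mathbb E\big|g(u+\sqrt{2v/m}\,\zeta)\big|^2,$$
where $\zeta$ is a standard complex Gaussian variable.

Write $u+\sqrt{2v/m}\,\zeta=\sin^2(\phi'/2)$ with $\operatorname{Re}\phi'\in[0,\pi]$. Then
$$\sqrt{2v/m}\,|\zeta|=\Big|\sin\frac{\phi'+\phi}2\Big|\,\Big|\sin\frac{\phi'-\phi}2\Big|\ge\sqrt v\,\frac{|\phi'-\phi|}\pi .$$
For the first factor we used $|\sin z|\ge|\sin\operatorname{Re}z|$ and concavity of the sine on $[0,\pi]$. For the second we used $|\sin z|\ge2|z|/\pi$ when $|\operatorname{Re}z|\le\pi/2$. Thus $|\phi'-\phi|\le\pi\sqrt{2/m}\,|\zeta|$. Apply (5) and the bound $\mathbb Ee^{\lambda|\zeta|}\le2e^{\lambda^2/2}$. ∎

**Proof of Proposition 2.** Let $\chi(M)=m^{-1}\sum_{j>M}\omega_j$. The identity $\mathbb P\{\operatorname{Bin}(m,u)<j\}=m\int_u^1B_{j-1,m-1}$ gives $\mathbb E\chi\{\operatorname{Bin}(m,u)\}=G(u)$. The mean formulas follow from (4) and Fubini's theorem.

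The function $G$ agrees with $1(u<r\text{ or }u=0)$ at $u=0$ and $u=1$. Elsewhere the two differ by a tail integral of $g$, which is $\lesssim\rho(u)^{1-q}$ by Lemma 1. Under Assumption 4, summing over dyadic shells bounds the bias by a multiple of $\sum_{i\ge0}2^{i(1-q)}(2^ib)^s\lesssim b^s$.

For the variance, fix a stratum and condition on its instrument values. The $V_{[j]}$ are then independent, so the conditional variance of $m^{-1}\sum_j\omega_jV_{[j]}$ is at most $m^{-2}\sum_j\omega_j^2=m^{-1}\int\Gamma$.

By (4), the conditional mean is a constant plus $\int(v^1-v^0)\chi\{M(t)\}\,dP$. By Jensen's inequality, its variance is at most $\int\operatorname{var}\chi\{M(t)\}\,dP$. The Efron–Stein inequality gives $\operatorname{var}\chi\{\operatorname{Bin}(m,u)\}\le u(1-u)\Gamma(u)/m$. Summing over strata,
$$\operatorname{var}\widehat\theta^V(r)\le\frac1n\Big[\int_0^1\Gamma+\mathbb E\{U(1-U)\Gamma(U)\}\Big].$$
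By Lemma 1, the integral is $\lesssim e^{CD^2/m}/b$. The expectation obeys the same bound. For $r\in\{0,1\}$ this follows from $u(1-u)\le b\rho(u)$. In the other case it follows from $\mathbb E\{\rho(U)^{-2q}1(0<U<1)\}\lesssim b$. ∎

**Proof of Theorem 3, upper bound.** Fix an integer $q>s+1$. For $N\in[1,m^2]$, take $D=\lceil c_*\sqrt N\rceil$ with $c_*=c_*(q)$ small. Then $q(D-1)\le m/2$ and $b\asymp\Delta_N(r)$. Proposition 2 gives bias $\lesssim\Delta_N^s$ and
$$\operatorname{sd}\widehat\theta^V(r)\lesssim e^{N/(4m)}(n\Delta_N)^{-1/2}. \tag{6}$$

If $\Lambda\le1$, choose $N\in[1,m]$ with $\Delta_N=n^{-1/(2s+1)}$. Then (6) is $\lesssim\Delta_N^s$. If $\Lambda>1$, choose $N=m\ell$. Since $\Delta_N\ge\Delta_m/\ell$, the right side of (6) is at most
$$\Delta_N^s\,e^{\ell/4}\,\ell^{s+1/2}\,\Lambda^{-1/2}\lesssim\Delta_N^s .$$
In both cases $\Delta_N\le h_s(r)$, and the same bounds hold at $1-r$. Because $|\tau_r|\le1$, the error of the truncated ratio is at most $c_0^{-1}$ times the sum of the numerator and denominator errors. ∎

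**Proof of Theorem 4, upper bound.** Tune as above with $s=\beta+1$. On $(0,1)$ we have $(\theta^A)'=f$ and $(\theta^Y)'=f\gamma$, so both $\theta^A$ and $\theta^Y$ are Hölder of order $s$.

Let $d=\lceil\beta\rceil$ and $r_i=r+iR/D$ for $0\le i\le d$, where $R$ is a large constant. We may assume $r_d\le(1+r)/2$, since otherwise $D$ is bounded and $h_s(r)\gtrsim1$. By Lemma 1, for $0\le l\le d$,
$$\mu_{li}=\int\{(u-r)D/R\}^l\,g_{r_i,D}(u)\,du=i^l+O(1/R).$$
For large $R$ this matrix is close to an invertible Vandermonde matrix. So there are bounded $a_i$ with $\sum_ia_i\mu_{li}=1(l=1)$.

Estimate $(\theta^V)'(r)$ by $(D/R)\sum_ia_i\widehat\theta^V(r_i)$. Proposition 2(a) and Taylor's theorem give bias $\lesssim D^{-\beta}$. Since $f$ is bounded, (6) applies at each $r_i$, and the standard deviation is $\lesssim D\Delta_N^s$. As $D\asymp1/\Delta_N$, both are $\lesssim\Delta_N^\beta$. Take the truncated ratio. ∎

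### A.3 Lower Bounds

For a signed measure $\nu$ on $[0,1]$, write $\|\nu\|_m=\sum_{j=0}^m|\int B_{j,m}\,d\nu|$. The next lemma shows that an isolated atom can be hidden from binomial data.

**Lemma 2.** *There is a universal $c>0$ with the following property. For $p_0\in[0,1]$, $t\ge1$ and $N=m\min(m,t)$, there is a finitely supported signed measure $\nu$ on*
$$\mathcal S=\{p_0\}\cup\{p\in[0,1]:|p-p_0|\ge c\Delta_N(p_0)\}$$
*with $|\nu|(\mathcal S)=1$, $\nu(\{p_0\})\ge1/4$ and $\|\nu\|_m\le4e^{-t}$.*

*Proof.* It suffices to find $\nu$ with $|\nu|(\mathcal S)\le1$, $\nu(\{p_0\})=1/4$ and $\|\nu\|_m\le e^{-t}$, and then normalize.

The vectors $(\nu(\{p_0\}),(\int B_{j,m}d\nu)_j)$, over finitely supported $\nu$ with $|\nu|(\mathcal S)\le1$, form a compact convex set. Suppose it misses $\{1/4\}\times\{x:\|x\|_1\le e^{-t}\}$. Strict separation gives a number $\lambda$ and a polynomial $W=\sum_ja_jB_{j,m}$ with
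$$\sup_{p\in\mathcal S}|\lambda1(p=p_0)-W(p)|<\lambda/4-e^{-t}\max_j|a_j| .$$
Necessarily $\lambda>0$, so take $\lambda=1$. Then $|W|<1/4$ on $\mathcal S\setminus\{p_0\}$. Moreover $H=\max_{[0,1]}|W|>3/4$ and $\max_j|a_j|\le He^t$.

Let $F(\phi)=W\{\sin^2(\phi/2)\}$. Since $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh(\operatorname{Im}z)$,
$$|F(x+iy)|\le He^t\cosh^m y\le He^{t+my^2/2}.$$
On the real line $|F|\le H$. Hadamard's three-lines theorem therefore gives $|F(x+iy)|\le He^{\sqrt{2mt}|y|}$ for $|y|\le\sqrt{2t/m}$. Cauchy's estimate with radius $(2mt)^{-1/2}$ yields $|F'|\le4\sqrt{mt}\,H$ on $\mathbb R$. Bernstein's inequality for trigonometric polynomials gives $|F'|\le mH$. Hence $|F'|\le4\sqrt N H$.

Let $p_*$ maximize $|W|$. Then $|p_*-p_0|<c\Delta_N(p_0)$, so
$$\Delta_N(p_0)\le\Delta_N(p_*)+\sqrt{|p_*-p_0|/N}\le\Delta_N(p_*)+\sqrt c\,\Delta_N(p_0).$$
By the derivative bound and (†), we have $|W|\ge H/2>1/4$ on an interval of length $\gtrsim\Delta_N(p_*)\ge(1-\sqrt c)\Delta_N(p_0)$. This interval must lie within distance $c\Delta_N(p_0)$ of $p_0$, which is impossible for small $c$. ∎

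Below, $\mathsf H^2(f_+,f_-)=\int(\sqrt{f_+}-\sqrt{f_-})^2$ and $\mathsf{TV}$ is total variation distance.

**Lemma 3.** *Suppose a stratum with parameters $(p,\sigma)\in[0,1]\times\{-1,1\}$ can be generated in two steps. First toss $m'$ independent Bernoulli$(p)$ coins. Then draw the $m$ observations independently from laws that depend only on the coins and $\sigma$. Suppose that changing $\sigma$ moves each of these laws by at most $\kappa$ in $\mathsf H^2$.*

*Let $\nu$ be finitely supported with $|\nu|([0,1])=1$. Define two priors, indexed by $\pm$, by drawing $p_k$ iid from $|\nu|$ and setting $\sigma_k=\pm\operatorname{sign}\nu(\{p_k\})$. The two marginal laws of the data satisfy*
$$\mathsf{TV}^2\le2n\kappa\|\nu\|_{m'},\qquad \mathsf{TV}\le K\|\nu\|_{m'}.$$
*Suppose also that $\mathsf{TV}\le1/4$, and that a target is at least $x$ under one prior and at most $-x$ under the other, each with probability at least $3/4$. Then its minimax risk is at least $x/8$.*

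*Proof.* Reveal the coin vector $\xi$, which can only increase the distances. Let $\alpha_\xi^\pm$ be its probability integrated against the positive and negative parts of $\nu$. Then $\sum_\xi|\alpha^+_\xi-\alpha^-_\xi|=\|\nu\|_{m'}$. Let $f_{\xi,\pm}$ be the density of the stratum's data given $\xi$ and $\sigma=\pm1$.

The two densities for one stratum are $M_\pm=\alpha^+_\xi f_{\xi,\pm}+\alpha^-_\xi f_{\xi,\mp}$. Thus
$$M_+-M_-=(\alpha^+_\xi-\alpha^-_\xi)(f_{\xi,+}-f_{\xi,-}),\qquad M_++M_-=(\alpha^+_\xi+\alpha^-_\xi)(f_{\xi,+}+f_{\xi,-}).$$
The first identity and subadditivity of $\mathsf{TV}$ give the second bound.

For the first bound, recall that $\mathsf H^2\le\int(f_+-f_-)^2/(f_++f_-)\le2\mathsf H^2$ and that $\mathsf H^2$ is subadditive over products. The two identities then give $\mathsf H^2(M_+,M_-)\le2m\kappa\|\nu\|_{m'}$. Sum over strata and use $\mathsf{TV}\le\mathsf H$.

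Finally, the sign of any estimator defines a test between the priors. The two probabilities of an estimation error of at least $x$ therefore sum to at least $1-\mathsf{TV}-1/2\ge1/4$. ∎

**Proof of Theorem 3, lower bound.**

*Construction.* Let $0<b\le1/16$, and put
$$a=1/2-2b,\qquad \eta=b^s/30,\qquad p_0=(r-b)_+/a.$$
Let $I_1,\dots,I_4$ be the successive quarters of $[0,1]$. In stratum $(p,\sigma)$, the instrument is uniform within each quarter, and the quarters have masses
$$ap,\qquad 2b,\qquad a(1-p),\qquad 1/2 .$$
Let $Y^1$ be an independent fair coin, and let $(T,Y^0)$ be as follows.

| Probability | $T$ | $U$ | $Y^0$ | Mean effect |
|---|---|---|---|---|
| $\eta$ | $1/4$ | $ap$ | $(1+\sigma)/2$ | $-\sigma/2$ |
| $\eta$ | $1/2$ | $ap+2b$ | $(1-\sigma)/2$ | $\sigma/2$ |
| $1-2\eta$ | $3/4$ | $1/2$ | fair coin | $0$ |

Call $p$ admissible if $p=p_0$ or $a|p-p_0|\ge2b$. For admissible $p$, each of the first two ranks is either zero or at distance at least $b$ from $r$. The third rank is at distance at least $1/4$ from $r$, and all ranks are at distance at least $1/4$ from $1-r$. Since $2\eta\le b^s$ and $L\ge4$, every collection of admissible strata lies in $\mathcal P_s(r)$.

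If $p=p_0$, the second rank lies in $(r,1-r)$ and the first does not. For any other admissible $p$, both do or neither does, and their effects cancel. Hence
$$\tau_r=\frac{\eta}{2\,\mathbb P(r<U<1-r)}\cdot\frac1K\sum_k\sigma_k1(p_k=p_0). \tag{7}$$

*Distance.* Give each unit a Bernoulli$(p)$ coin that decides whether the mass $a$ goes to $I_1$ or $I_3$. Given the coin, the unit's law does not involve $p$. It depends on $\sigma$ only on the event $\{Z\in I_2,A=0\}$. For $Z\in I_2$, the two probabilities $P(A=0,Y=y\mid Z)$ are $(1-\eta\pm\sigma\eta)/2$. So Lemma 3 applies with $m'=m$ and $\kappa=6b\eta^2$. It gives $\mathsf{TV}\le1/4$ whenever
$$nb^{2s+1}\|\nu\|_m\le4. \tag{8}$$

*First term.* Take $\nu$ to be the point mass at $p_0$, and $b=n^{-1/(2s+1)}/16$. Then (8) holds, and (7) shows that the risk is $\gtrsim n^{-s/(2s+1)}$.

*Second term.* If $K<64$, then $\Lambda\lesssim1$ because $r=0$ or $s\ge1$. In that case $\Delta_{m\ell}(r)\lesssim n^{-1/(2s+1)}$, and the first term suffices.

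Let $K\ge64$. Put $t=\log(e+\Lambda)$, $N=m\ell$ and $b=c_1\Delta_N(r)$, with $c_1$ a small universal constant. Take $\nu$ from Lemma 2. Since $p_0\le2/3$, we have $p_0(1-p_0)\ge\frac23(r-b)_+$, and so
$$\Delta_N(r)\le\sqrt{3/2}\,\Delta_N(p_0)+\sqrt{c_1}\,\Delta_N(r).$$
For small $c_1$ this gives $\Delta_N(r)\le2\Delta_N(p_0)$, and every support point of $\nu$ is admissible.

Condition (8) holds because $nb^{2s+1}\le\Lambda\le e^t$. By Chebyshev's inequality, with probability at least $3/4$, at least $K/8$ strata have $p_k=p_0$. These all have $\sigma_k=1$ under one prior and $\sigma_k=-1$ under the other. By (7), Lemma 3 applies with $x=\eta/16$. The risk is therefore $\gtrsim\Delta_{m\ell}(r)^s$. ∎

**Proof of Theorem 4, lower bound.** Put $s=\beta+1$. Use the preceding instrument laws, except that $I_4$ has mass $(1-r)/2$ and $a=(1+r)/2-2b$. For $b$ below a constant depending on $r$, the point $p_0=(r-b)/a$ stays away from $0$ and $1$. Hence $\Delta_N(p_0)\asymp\Delta_N(r)$.

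Let $T$ be an independent copy of $Z$, so that $U$ is uniform in every stratum. Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $\varphi(1/2)=1$. Let $Y^1$ be a fair coin. Let $Y^0$ be Bernoulli with mean $1/2-\sigma c_2b^\beta\varphi(4T-1)$. Then
$$\gamma(u)=\frac{c_2b^\beta}K\sum_k\sigma_k\,\varphi\Big(\frac{u-ap_k}{2b}\Big).$$
For small $c_2$, this model lies in $\mathcal H_\beta(r)$. For admissible $p_k$,
$$\gamma(r)=c_2b^\beta K^{-1}\sum_k\sigma_k1(p_k=p_0).$$

Use two coins per unit, one for $Z$ and one for $T$. Because $\int\varphi=0$, the law given the coins again depends on $\sigma$ only on $\{Z\in I_2,A=0\}$. There the probabilities of $\{A=0,Y=y\}$ given $Z$ are at least $(1-r)/4$, and they change by $O(c_2b^s)$. So Lemma 3 applies with $m'=2m$ and $\kappa\lesssim c_2^2b^{2s+1}$.

Now repeat the two choices of $(\nu,b)$ in the preceding proof, with sufficiently small constants and with Lemma 2 applied to $2m$. They give risk $\gtrsim n^{-\beta/(2s+1)}$ and $\gtrsim\Delta_{m\ell}(r)^\beta$. ∎

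### A.4 The Tilted LATE

**Proof of Theorem 5.**

*Upper bound.* Mark each unit independently with a Bernoulli variable $\xi$ of mean $e^{\delta(Z-1)}$. In each stratum, the marked units have instrument law $Q_\delta$. Let $\mu^V=K^{-1}\sum_k\mathbb E_{P_k}(V\mid\xi=1)$. Then
$$\psi(\delta)=(\mu^Y-\mathbb EY)/(\mu^A-\mathbb EA).$$

The pair $(\xi,V)$ is distributed as the instrument and outcome of an auxiliary model. In that model the threshold is $1/2$, and the potential outcomes have the laws of $V$ given $\xi=0$ and $\xi=1$. Its ranks satisfy $U\le1-e^{-\delta}$, and its value of $\theta(1)$ is $\mu^V$.

Apply Proposition 2 and (6) to this model with $r=1$, $q=2$ and $N=N_0$. The bias is $\lesssim e^\delta/N_0$. The standard deviation is $\lesssim K^{1/4}\{\log(eK)/K\}^{1/2}\lesssim K^{-1/5}$. Estimate $\mathbb EY$ and $\mathbb EA$ by sample means and take the truncated ratio.

*Lower bound.* Let $z_0=2\log3/\delta$, which is at most $1/2$ for large $C$. In stratum $(p,\sigma)$, let $Z$ be uniform on $[1-z_0,1]$ with probability $p/2$ and uniform on $[0,z_0]$ otherwise. Let $T\equiv z_0/2$ and $Y^1=1-Y^0=(1+\sigma)/2$. Then $U=(2-p)/4\in[1/4,1/2]$. The tilted complier share is
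$$w(p)=\frac{2-p}4-\frac{\lambda(p)}4,\qquad \lambda(p)=\frac{2-p}{2-p+pe^\delta/9}.$$
Since $\lambda(p)\le1-p/2$, we have $w(p)\ge1/8$. Also $\psi(\delta)=\sum_k\sigma_kw(p_k)/\sum_kw(p_k)$.

Take $\nu$ from Lemma 2 with $p_0=0$ and $t=\log(200K)$. Then $N\le6N_0$ and $\|\nu\|_m\le1/(50K)$. We have $\lambda(0)=1$. At every other support point, $\lambda(p)\le18N/(ce^\delta)\le1/8$ for large $C$. Hence $\int\lambda\,d\nu\ge1/8$.

The function $(2-p)/4$ has Bernstein coefficients in $[0,1/2]$, so its integral against $\nu$ is at most $1/100$. It follows that $\int w\,d\nu\le-1/50$. For large $K$, Chebyshev's inequality gives $\psi(\delta)\le-1/100$ under one prior and $\psi(\delta)\ge1/100$ under the other, each with probability at least $3/4$.

Each unit's law is affine in $p$, so Lemma 3 applies with $m'=m$. Its second bound gives $\mathsf{TV}\le1/50$, and the risk is at least $1/800$. ∎

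## Appendix B: Proofs for the Extensions

**Proof of Proposition 3.** Write $G_r$ for the function $G$ built at $r$, so that $0\le G_r\le1$. By Proposition 2(a),
$$\mathbb E\widehat\tau_-=\mathbb E[Y^1G_1(U)+(1-Y^0)\{1-G_0(U)\}]-1\le\mathbb E(Y^1-Y^0).$$
Likewise $\mathbb E\widehat\tau_+\ge\mathbb E(Y^1-Y^0)$. At the endpoints, (6) needs no margin condition, so both standard deviations are $\lesssim h_s(0)^s$. Chebyshev's inequality gives the coverage.

Finally, $\mathbb E(\widehat\tau_+-\widehat\tau_-)=\mathbb E\{1-G_1(U)+G_0(U)\}$. Under Assumption 4 this equals $\mathbb P(U\in\{0,1\})+O\{h_s(0)^s\}$. Taking the positive part adds at most the standard deviation. ∎

**Proof of Proposition 4.** Here let $P^{(i)}$ denote the laws of $(Z,A,Y)$. The mean of $S$ is a symmetric multilinear form $\mathcal M(P^{(1)},\dots,P^{(m)})$. Let $\bar P$ be the average law and $P^{(i)}_x=\bar P+x(P^{(i)}-\bar P)$ for $x\in[0,1]$. Consider
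$$x\mapsto\mathcal M(P^{(1)}_x,\dots,P^{(m)}_x)\qquad\text{and}\qquad x\mapsto\frac1m\sum_i\mathcal M(P^{(i)}_x,\dots,P^{(i)}_x).$$
The two functions agree at $0$. Both have derivative zero there, by symmetry and because $\sum_i(P^{(i)}-\bar P)=0$. Each has second derivative bounded by $m(m-1)\|S\|_\infty\varepsilon^2$. Taylor's theorem bounds their difference at $x=1$, and Proposition 1 evaluates the second function there. ∎
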